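# The Least Budget for Screening Many Advisors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gradwohl and Salant (2011) show that a decision maker with a fixed budget can come within $\gamma$ per period of the first-best payoff, with probability $1-\delta$, when his advisor is truthful and conservative. We determine how far this guarantee extends when there are $n$ advisors, of whom only one, whose identity is unknown, need be truthful and never overstate the value of his advice. In every finite betting market that meets mild regularity conditions, and for small $\gamma$ and $\delta\le 1/2$, the least budget has one of two orders. It is $n\log(1/\delta)/\gamma$ if some belief makes every bet strictly unprofitable, and $\sqrt n\log(1/\delta)/\gamma$ otherwise. The lower bounds survive richer messages and any zero-liability compensation scheme. For bets on a coin we also find the exact leading constant as $n\to\infty$ and $\delta\to0$.

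## 1 Introduction

A decision maker (DM) is approached by $n$ advisors. Each of them tells him, period after period, which bet to take and how much it is worth. One of them may be reliable, while the rest may say anything and may coordinate. The DM sees an outcome only when he bets, and his cumulative loss may never exceed a budget fixed in advance. How large must the budget be if he is to profit from the reliable advisor?

Gradwohl and Salant (2011) introduced this problem for one advisor. They call an advisor conservative if he does not overestimate the value of his best bet. They show that a budget of order $\gamma^{-2}\log(1/(\gamma\delta))$ lets the DM come within $\gamma$ per period of the first-best payoff with probability $1-\delta$. No-regret algorithms need a budget that grows with time, but they handle $n$ experts at a cost that is only logarithmic in $n$. One might hope to have both advantages. The following informal example suggests why this is impossible.

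**Example 1.1** The DM may guess the outcome of a coin, winning \$1 if he is right and losing \$1 if he is wrong. The advisors come forward one at a time. The one whose turn it is claims an edge of about $2\gamma$, and all the others say that the coin is fair.

The current advisor may be the reliable one, so the DM must watch about $\log(1/\delta)/\gamma^2$ tosses before dismissing him. The DM must bet on each of these tosses. He cannot finance the bets with the reliable advisor's help, because that advisor's turn may come last.

Suppose the coin is fair during the trials. If a correct guess paid only \$0.90, every trial would lose money on average, and the loss would be proportional to $n$. At even odds the trials cause only fluctuations, and these are proportional to $\sqrt n$. $\diamondsuit$

The example does not show that $\sqrt n$ is enough. Advisors need not wait for their turns, the coin need not be fair, and the DM pays a fee for each recommendation he follows. If he decided whom to follow by multiplicative weights, the usual regret bound would add a logarithm of $n$.

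Call a market *fair* if the best bet under the least favorable belief breaks even, and say that it has *friction* if this bet loses. We prove the following, where conservative always means that there is no overestimation at all.

(1) In every fair market, a budget of order $\sqrt n\log(1/\delta)/\gamma$ suffices for $\delta\le1/2$. In every market, order $n\log(1/\delta)/\gamma$ suffices.

(2) In regular markets (defined in Section 2) and for small $\gamma$, these bounds cannot be improved. The first is tight in fair markets and the second in markets with friction. This remains true if the DM receives complete forecasts and may place any bet without paying for it.

(3) In the coin market, suppose advisors are paid a share $\alpha$ of the value they claim and $\gamma<1-\alpha$. As $n\to\infty$ and $\delta\to0$, the least budget is $(c_*+o(1))\sqrt n\,\ln(1/\delta)$, where

$$c_*=\sqrt{\frac{2}{(2-\alpha)\,K\!\left(\frac{\gamma}{1-\alpha}\right)}}\,,\qquad K(\beta)=-\tfrac12\ln(1-\beta^2). \tag{1}$$

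Our strategy gives each advisor a credibility score and holds a cash reserve that depends on the scores. Every loss is charged to the scores in such a way that the reserve falls by more than the loss. The DM therefore runs out of credible advisors before he runs out of money. The lower bounds use a fictitious process that leans slightly against whichever bet the DM places. Under this process, money is lost at a definite rate for each unit of evidence gathered about the advisors.

After a review of the literature, Section 2 sets out the model and Section 3 gives the upper and lower bounds. Section 4 discusses variations, and the appendix contains the remaining calculations.

### 1.1 Related literature

The model, the fee, the benchmark and the notion of budget are those of Gradwohl and Salant (2011). The second stage of our strategy is a version of their calibration test. Giving each advisor a copy of their test would take a budget of order $n\gamma^{-2}\log(1/(\gamma\delta))$. They ask whether their bound is tight and whether richer messages would help. For $n=1$ our bounds give the order $\log(1/\delta)/\gamma$ familiar from gambler's ruin, with either kind of message. Our main concern is the dependence on $n$.

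Al-Najjar and Weinstein (2008) and Feinberg and Stewart (2008) test several forecasters, one of whom may know the true process. Their tester observes the data at no cost. Olszewski and Pęski (2011) and Chassang (2013) design contracts that perform well over long horizons without a prior. These papers do not ask for the least loss that the principal must be prepared to bear.

Learning with feedback only upon acceptance is known as apple tasting (Helmbold, Littlestone and Long, 2000). With $n$ experts, expected regret $O(\sqrt{t\log n})$ is attainable (Raman et al., 2023), and this bound grows with $t$. Even-Dar et al. (2008) and Kapralov and Panigrahy (2011) obtain bounded regret against a default together with small regret against every expert. They rely on full feedback, and on divisible bets or expected payoffs. Our lower bounds show that their mild dependence on $n$ does not carry over to the present setting.

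The closest lower bound we know is that of Riou, Honda and Sugiyama (2022) for bandits with a ruin constraint. It is expressed through a division of the budget among the arms, and our linear bound is in the same spirit. In fair markets the DM does much better than a division of the budget. We are not aware of an earlier counterpart of the square-root law or of the constant (1).

Several of our tools are borrowed. Scores are logarithms of reciprocals of test supermartingales (Ville, 1939; Shafer and Vovk, 2019). Weighting experts by the gradient of a potential is standard (Cesa-Bianchi and Lugosi, 2006). The idea that $\log n$ can be avoided while many experts remain good comes from quantile regret bounds (Chaudhuri, Freund and Hsu, 2009). The change of measure in Section 3.2 follows Wald (1945) and Kaufmann, Cappé and Garivier (2016).

## 2 Model

**Market.** There is a finite set $R$ of states, a finite set $Z$ of bets, and a payoff function $u:Z\times R\to[-1,1]$. For a distribution $P$ on $R$, let

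$$V(P)=\max_{z\in Z}E_P\,u(z,\cdot),\qquad V_0=\min_P V(P).$$

The market is *fair* if $V_0=0$ and has *friction* if $V_0<0$. It is *regular* if some payoff is positive, no bet pays zero in every state, and $V(P)\le0$ for some $P$ with full support. The last condition says that an uninformed DM may reasonably prefer not to bet. The *coin market* has $R=Z=\{-1,1\}$ and $u(z,r)=zr$. It is regular and fair.

**Nature.** The state $r_t$ is drawn from a distribution $\mathbf N_t(r_1,\dots,r_{t-1})$. Given the earlier states, it is independent of all reports and choices made up to and including period $t$.

**Advisors.** In period $t$, each advisor $j\in\{1,\dots,n\}$ reports a claim $v_{jt}\in[V_0,1]$ and a bet $z_{jt}$. A truthful advisor with current belief $P$ reports $V(P)$ and a bet that attains it. An advisor is *reliable* if he is truthful and $0$-conservative in the sense of Gradwohl and Salant, so that after every history

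$$E_{\mathbf N_t}\,u(z_{jt},\cdot)\ge v_{jt}.$$

In particular, a truthful advisor whose beliefs coincide with Nature's process is reliable. The reports of the other advisors may depend on the past in any way.

**Decision maker.** After seeing the reports, the DM stays out or follows one advisor, possibly at random. If he stays out, he earns $0$ and does not see the state. If he follows $j$, he sees $r_t$ and earns $u(z_{jt},r_t)-\alpha\max\{v_{jt},0\}$, where $\alpha\in[0,1)$ is fixed. His total payoff through period $t$ is $p_t$.

**Unrestricted decision maker.** Some of our lower bounds hold for a stronger DM. An *unrestricted* DM receives from every advisor a full distribution for the current state, and may place any bet without a fee. He still sees the state only when he bets. Payments to advisors could only lower his payoff, so a lower bound for him covers every zero-liability compensation scheme.

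## 3 Analysis

**First-best payoff.** For a reliable advisor $j$, the benchmark of Gradwohl and Salant equals

$$\mathrm{FB}^j_t=(1-\alpha)\sum_{t'\le t}\max\{v_{jt'},0\}.$$

**Approximating the first-best.** Let $\gamma,\delta\in(0,1)$. A strategy achieves a *$(\gamma,\delta)$-approximation* if there is a constant $C$, independent of Nature and of the advisors' behavior, such that for every reliable advisor $j$ and every $t$,

$$\Pr\left[p_t>\mathrm{FB}^j_t-\max\{C,\gamma t\}\right]>1-\delta .$$

The constant may depend on the market and on $n,\alpha,\gamma,\delta$.

**Least budget.** A strategy has *budget* $m$ if $p_t\ge-m$ for all $t$ with probability one, for every process of Nature and every behavior of the advisors. We write $m_n(\gamma,\delta)$ for the infimum of the budgets of strategies that achieve a $(\gamma,\delta)$-approximation.

We use two classical inequalities. Hoeffding's lemma says that $Ee^{-X}\le e^{-EX+b^2/2}$ if $X$ takes values in an interval of length $2b$. Ville's inequality says that a nonnegative supermartingale started at $1$ ever reaches $e^x$ with probability at most $e^{-x}$.

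### 3.1 Possibility results

**Theorem 3.1** *For all $n\ge1$ and $\gamma,\delta\in(0,1)$:*

- *In every market, $m_n(\gamma,\delta)\le n\left(\ln(4/\delta)/\gamma+2\right)$.*
- *If $V_0\ge0$, then $m_n(\gamma,\delta)\le 1200\sqrt n\,\left(\ln(2/\delta)+2\right)/\gamma$.*

**Theorem 3.2** *In the coin market, fix $\gamma<1-\alpha$ and let $c_*$ be as in (1). As $n\to\infty$ and $\delta\to0$, at any relative rates,*

$$m_n(\gamma,\delta)\le(c_*+o(1))\sqrt n\,\ln(1/\delta).$$

Both theorems use a strategy with two stages. The first stage screens the advisors jointly and accumulates money. It ends when the DM can afford the second stage, which keeps a separate account for each advisor. Fix a threshold $\beta>0$ such that $g:=(1-\alpha)\beta<\gamma$, and put

$$H=\frac{\ln(4/\delta)}{2g},\qquad M=n(H+2).$$

We describe the simpler stage first.

**Second stage.** Each account starts at $0$, and an advisor is dismissed once his account is at most $-H$. The DM follows the highest claim among the remaining advisors if it is at least $\beta$, and otherwise stays out. After following a report $(v,z)$, he adds $u(z,r)-v+g$ to that advisor's account.

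No account falls below $-H-2$. Summing the accounts, the DM's earnings in this stage are always at least

$$\sum_{\text{bets}}\big((1-\alpha)v-g\big)-M\ \ge\ -M, \tag{2}$$

where $v$ denotes the claim followed. If $Y$ is the account of a reliable advisor, then $e^{-2gY}$ is a supermartingale by Hoeffding's lemma. He is therefore dismissed with probability at most $e^{-2gH}=\delta/4$.

**The reserve.** Let $s=(s_1,\dots,s_n)$ be a vector of scores. Fix $\tau\ge1$ and a function $f(x)=c\sqrt x+c_0\,x/(1+x)$ with $c>0$ and $c_0\ge0$. With $\sigma(x)=1/(1+e^{-x})$, define

$$F(y)=\sum_j\sigma\!\left(\frac{s_j-y}{\tau}\right),\qquad \Phi(s)=\int_0^\infty f(F(y))\,dy .$$

Thus $F(y)$ is a smoothed count of the scores above $y$, and $\Phi$ is the reserve. Define also

$$\pi_j=\frac1\tau\int_0^\infty f'(F(y))\,\sigma'\!\left(\frac{s_j-y}{\tau}\right)dy,\qquad S=\sum_j\pi_j,\qquad G(x)=\tau(e^{x/\tau}-1).$$

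The function $G$ is convex, and $G(x)\le x+x^2/\tau$ for $|x|\le1$.

**Lemma 3.3** *For all $s,x\in\mathbb R^n$ and every $j$,*

$$\Phi(s+x)\le\Phi(s)+\sum_k\pi_kG(x_k),\qquad S=f(F(0)),\qquad S\pi_j\ge\frac{c^2}{2}\,\sigma(s_j/\tau).$$

*Proof.* Since $(\ln\sigma')'\le1$, we have $\sigma'(a+w)\le\sigma'(a)e^w$ for $w\ge0$, and the reverse inequality for $w\le0$. Integrating gives $\sigma(a+w)-\sigma(a)\le\sigma'(a)(e^w-1)$ for all $w$. The first claim follows by bounding the concave, increasing function $f$ by its tangent at $F(y)$.

Next, $S=-\int_0^\infty\frac{d}{dy}f(F(y))\,dy=f(F(0))$. Finally, $f'(F(y))\ge f'(F(0))$ for $y\ge0$, so $\pi_j\ge f'(F(0))\sigma(s_j/\tau)$. The last claim follows because $ff'\ge c^2/2$. $\square$

**First stage.** Fix $\bar s\ge0$. Every score starts at $\bar s+\ln(2/\delta)$, and an advisor is *credible* when his score exceeds $\bar s$. If no credible advisor claims at least $\beta$, the DM stays out and the scores do not change. Otherwise he picks one such advisor $i$ and runs a *trial*.

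A trial consists of a lottery that selects the advisor to follow, and of score increments $x_j$ that depend on the lottery's outcome and on the state. Let $X$ be the DM's net payoff in the period. For a constant $\eta>0$, we require:

- **(A)** For each $j$, $Ee^{-x_j}\le1$ whenever the state is drawn, independently of the lottery, from a distribution with $Eu(z_j,\cdot)\ge v_j$.
- **(B)** For every outcome of the lottery and every state, $X\ge\sum_j\pi_jG(x_j)+\eta/S$.

The second stage begins as soon as $p_t\ge M$.

Suppose that such trials exist, and let $\Phi_0$ be the initial reserve. We verify that the strategy has budget $\Phi_0$ and achieves a $(\gamma,\delta)$-approximation.

*Budget.* By (B) and Lemma 3.3, each trial raises $p_t-\Phi$ by at least $\eta/f(n)$. Since $\Phi\ge0$, we have $p_t\ge-\Phi_0$ throughout the first stage, and there are at most $T=1+(M+\Phi_0)f(n)/\eta$ trials. In the second stage, $p_t\ge0$ by (2).

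*Approximation.* Let $j$ be reliable. By (A) and Ville's inequality, he ever ceases to be credible with probability at most $\delta/2$. So with probability at least $1-3\delta/4$, he remains credible and is never dismissed.

On this event, $\mathrm{FB}^j$ grows by less than $g$ whenever the DM stays out. It grows by at most $1$ in a trial. In the second stage, any claim that is followed is at least $\max\{v_{jt},0\}$. With (2), this gives

$$\mathrm{FB}^j_t-p_t\le gt+C'\quad\text{for all }t,\qquad\text{where } C'=T+\Phi_0+M .$$

The right side is less than $\max\{C,\gamma t\}$ for $C=\gamma(C'+1)/(\gamma-g)$, as required.

The same argument shows that the second stage alone achieves the approximation with budget $M$. Taking $g=\gamma/2$ proves the first part of Theorem 3.1.

For the other claims, write $s^0=\bar s+\ln(2/\delta)$. Initially $F(y)\le n\min\{1,e^{(s^0-y)/\tau}\}$, and hence

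$$\Phi_0\le c\sqrt n\,(s^0+2\tau)+c_0\,(s^0+\tau\ln n+\tau). \tag{3}$$

It remains to construct trials with a small value of $c$. This is done in Sections 5.1 and 5.2.

### 3.2 Impossibility results

We now make Example 1.1 precise. Time is divided into phases, numbered in decreasing order $n,n-1,\dots,1$. Phase $k$ is advisor $k$'s turn, and advisors $j<k$ are still waiting for theirs. A *script* specifies:

- a full-support belief $Q$ with $(1-\alpha)V(Q)>\gamma$;
- for each phase $k$ and advisor $j$, a full-support belief $P_{jk}$, with $P_{kk}=Q$, and a report that is truthful for this belief, which he repeats throughout the phase;
- for each phase $k$ and bet $z$, a distribution $\nu_{kz}$ on $R$.

Let $\ell_{kz}$ be the least fee at which the DM can place bet $z$ in phase $k$, minus $E_{\nu_{kz}}u(z,\cdot)$. For an unrestricted DM the fee is zero. We write $D(\cdot\|\cdot)$ for Kullback–Leibler divergence.

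**Lemma 3.4** *Suppose that a script and weights $\mu_1,\dots,\mu_n\ge0$ satisfy, for every phase $k$ and every bet $z$ available in it,*

$$\ell_{kz}>0\qquad\text{and}\qquad\sum_{j\le k}\mu_j\,D(\nu_{kz}\|P_{jk})\le\ell_{kz}. \tag{4}$$

*Then every strategy that achieves a $(\gamma,\delta)$-approximation needs a budget of at least $\ln(1/\delta)\sum_j\mu_j$.*

*Proof.* Fix such a strategy with budget $m$ and constant $C$, and fix $\epsilon\in(0,1/2)$. Let $\mathbb P^*$ be the law of play when the advisors follow the script and the state is drawn from $\nu_{kz}$ whenever the DM places bet $z$ in phase $k$.

This is not a process of Nature, since the state depends on the bet. Over any finite horizon, however, it is absolutely continuous with respect to play against uniformly random states. So $p_t\ge-m$ holds $\mathbb P^*$-almost surely.

We choose the last period $t_k$ of phase $k$ inductively, starting from $t_{n+1}=0$. Suppose the earlier phases are fixed, and imagine that phase $k$ never ends. Under $\mathbb P^*$, each bet loses at least $\min\ell_{k'z}>0$ in conditional expectation. The expected total number of bets is therefore finite. Choose $t'>t_{k+1}$ such that the DM bets after $t'$ with probability at most $\epsilon$. Then choose $t_k>t'$ so large that

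$$(1-\alpha)V(Q)(t_k-t_{k+1})-\max\{C,\gamma t_k\}\ge t' .$$

Let $A_k$ be the event that there is no bet in periods $t'+1,\dots,t_k$. Then $\mathbb P^*(A_k)\ge1-\epsilon$.

Now let $\mathbb P_j$ be the law of play when the advisors follow the script and Nature draws each state independently from advisor $j$'s current belief. This is a legitimate process, and $j$ is reliable under it. On $A_j$, the choice of $t_j$ gives $p_{t_j}\le\mathrm{FB}^j_{t_j}-\max\{C,\gamma t_j\}$. Thus $\mathbb P_j(A_j)<\delta$.

Compare the laws of the DM's choices and observations through $t_j$ under $\mathbb P^*$ and $\mathbb P_j$. Their transition probabilities differ only in the states drawn when he bets. Let $T_{kz}$ be the $\mathbb P^*$-expected number of times he places bet $z$ in phase $k$. The chain rule for divergence, and the data-processing inequality applied to $A_j$, give

$$\sum_{k\ge j}\sum_zT_{kz}\,D(\nu_{kz}\|P_{jk})\ \ge\ (1-\epsilon)\ln(1/\delta)-\mathrm{Ent}(\epsilon),$$

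where $\mathrm{Ent}$ is the binary entropy. Multiply by $\mu_j$, sum over $j$, and apply (4):

$$\big((1-\epsilon)\ln(1/\delta)-\mathrm{Ent}(\epsilon)\big)\sum_j\mu_j\ \le\ \sum_{k,z}T_{kz}\ell_{kz}\ \le\ -E^*p_{t_1}\ \le\ m .$$

Letting $\epsilon\to0$ completes the proof. $\square$

Sections 5.3 and 5.4 supply the scripts and weights that give the next two theorems.

**Theorem 3.5** *For every regular market and every $\alpha$, there are $\kappa,\gamma_0>0$ such that for all $n$, all $\gamma\le\gamma_0$ and all $\delta$:*

- *If the market has friction, then $m_n(\gamma,\delta)\ge\kappa\,n\ln(1/\delta)/\gamma$.*
- *If the market is fair, then $m_n(\gamma,\delta)\ge\kappa\sqrt n\,\ln(1/\delta)/\gamma$.*

*Both bounds also hold for an unrestricted DM.*

**Theorem 3.6** *In the coin market, fix $\gamma<1-\alpha$ and $0<c<c_*$. There is a $k_0$ such that for all $n$ and $\delta$,*

$$m_n(\gamma,\delta)\ge c\,\big(\sqrt n-\sqrt{k_0}\big)\ln(1/\delta).$$

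In these lower bounds the reliable advisor knows Nature's process exactly. They would therefore persist if the DM's guarantee covered only such advisors. Combining the four theorems gives our main result.

**Corollary 3.7** *Fix a regular market and $\alpha$. Uniformly over $n\ge1$, $\gamma\le\gamma_0$ and $\delta\le1/2$,*

$$m_n(\gamma,\delta)=\begin{cases}\Theta\big(\sqrt n\,\ln(1/\delta)/\gamma\big)&\text{if the market is fair,}\\[2pt] \Theta\big(n\ln(1/\delta)/\gamma\big)&\text{if it has friction.}\end{cases}$$

*In the coin market with fixed $\gamma<1-\alpha$, the ratio $m_n(\gamma,\delta)/(\sqrt n\ln(1/\delta))$ tends to $c_*$ as $n\to\infty$ and $\delta\to0$.*

## 4 Concluding comments

**Unequal confidence.** The DM may want failure probability $\delta_j$ when advisor $j$ is reliable, where $\delta_1\le\dots\le\delta_n\le1/2$. In a regular fair market with $\gamma\le\gamma_0$, the least budget is then

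$$\Theta\left(\frac1\gamma\sum_{j=1}^n\frac{\ln(1/\delta_j)}{\sqrt j}\right).$$

For the lower bound, the proof of Lemma 3.4 gives $m\ge\sum_j\mu_j\ln(1/\delta_j)$, and the weights in Section 5.3 are of order $1/(\gamma\sqrt j)$.

For the upper bound, use the trials of Section 5.1, start the scores at $s_j=\ln(2/\delta_j)$, and define $H$ using $\delta_1$. From $\sigma(x)\le\sum_{l\ge0}e^{-l}\mathbf 1[x>-l-1]$ and the subadditivity of the square root,

$$\Phi_0\le c\sum_{l\ge0}e^{-l/2}\sum_j(s_j+l+1)\big(\sqrt j-\sqrt{j-1}\big).$$

This has the stated order, because $c=1200/\gamma$ and every $s_j\ge1$.

**The cost of fees.** For an unrestricted DM in the coin market, the constant $c_*$ becomes $K(\gamma/(1-\alpha))^{-1/2}$. To see this, keep the choices of $\beta$ in Sections 5.2 and 5.4 and set $\alpha=0$ in the rest of those arguments. With the benchmark held fixed, having to buy every bet from an advisor thus raises the asymptotic budget by the factor $\sqrt{2/(2-\alpha)}$, which is less than $\sqrt2$.

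**Scope.** We have not optimized $C$, and we have not treated advisors who overestimate by a small amount $\zeta>0$. Nor do we extend the incentive result of Gradwohl and Salant (their Theorem 3.2). Our guarantee holds however the other advisors behave, but they may take the reliable advisor's fees by imitating him. We do not know the least budget when his income must be protected as well.

## 5 Appendix

### 5.1 Proof of Theorem 3.1

Only the second part remains. Since $V_0\ge0$, all claims lie in $[0,1]$. Take $g=\gamma/2$, $\tau=1$, $\bar s=0$, $c_0=0$ and $c=600/g$. In a trial we have $\sigma(s_i)\ge1/2$, so Lemma 3.3 gives

$$S\ge c/\sqrt2>400/g,\qquad S\pi_i\ge c^2/4=90000/g^2. \tag{5}$$

Let $\theta=400/(gS)<1$. With probability $\theta$ the DM follows $i$. Otherwise he follows an advisor drawn with probabilities $\pi_j/S$.

Let $w_j=u(z_j,r)-\alpha v_j\in[-2,1]$ be the net payoff from following $j$. Given the state, the mean of $X$ is $\bar X=\theta w_i+(1-\theta)\sum_j\pi_jw_j/S$. Define

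$$h_j=\frac{(1-\theta)w_j+X-\bar X}{S}+\mathbf 1[j=i]\,\frac{\theta(w_i-g)}{\pi_i},\qquad b_j=\frac5S+\mathbf 1[j=i]\,\frac{3\theta}{\pi_i},$$

and let $x_j=h_j+b_j^2/2$. Then $|h_j|\le b_j$, and $b_j\le1/2$ by (5).

Suppose $Eu(z_j,\cdot)\ge v_j$. Then $Ew_j\ge(1-\alpha)v_j\ge0$, and if $j=i$ then $Ew_i\ge g$. Hence $Eh_j\ge0$, and Hoeffding's lemma gives (A).

For (B), note that $\sum_j\pi_jh_j=X-\theta g$ identically. Also $|x_j|\le\frac54b_j\le1$, so $G(x_j)\le x_j+x_j^2\le h_j+3b_j^2$. Using (5),

$$\sum_j\pi_jG(x_j)\le X-\theta g+\frac{150}{S}+\frac{54\,\theta^2}{\pi_i}\le X-\frac{400}{S}+\frac{150}{S}+\frac{96}{S}.$$

So (B) holds with $\eta=154$. By (3), the budget is at most $c\sqrt n(\ln(2/\delta)+2)$. $\square$

### 5.2 Proof of Theorem 3.2

**Parameters.** Fix $0<\beta<\gamma/(1-\alpha)$ and write $K=K(\beta)$. Fix $\epsilon\in(0,1/8]$ such that $q:=\alpha/2+2\epsilon<1/2$, and put $\Gamma=(1+\epsilon)^2/(1-q)$.

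For $x=\pm1$ we can write

$$G(\ln(1+\beta x))=\lambda x-K_\tau,$$

where $\lambda>0$ depends on $\tau$, and $K_\tau\to K$ as $\tau\to\infty$. Choose $\tau\ge49/\epsilon$ with $K_\tau\ge(1-\epsilon)K$. Choose $\bar s\ge0$ with $\sigma(\bar s/\tau)\ge1-\epsilon$. Set

$$B=\frac{\Gamma/2+2\epsilon}{(1-\epsilon)^2K},\qquad c^2=\frac{2B}{1-\epsilon}.$$

In a trial, Lemma 3.3 gives $S\pi_i\ge B$ and $S\ge c_0/3$. We set aside the part $\pi_*=B/S$ of advisor $i$'s weight to test his claim. Let $\pi'_i=\pi_i-\pi_*\ge0$, let $\pi'_j=\pi_j$ for $j\ne i$, and let $S'=S-\pi_*$. Choose $c_0$, independently of $n$ and $\delta$, so large that in every trial

$$S'\ge(1-\epsilon)S,\qquad 1/S'\le\epsilon,\qquad\theta:=\lambda\pi_*\le\epsilon .$$

**The lottery.** Call the advisors who recommend $z$ *side $z$*. Let $\rho_z$ be their share of the total weight $S'$, and let $\underline v_z$ be their lowest claim. To *buy $z$* is to follow an advisor on side $z$ who makes that claim. We now define the lottery, together with random variables $h_j$ and numbers $\omega_j$. Angle brackets denote averages over $j$ with weights $\pi'_j/S'$.

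*Case I: $\rho_z>1-q$ for some $z$.* The DM buys $z$, so $X=zr-\alpha\underline v_z$. Let $a=1-\theta zz_i$, which lies in $[1-\epsilon,1+\epsilon]$ and exceeds $\alpha$. For $j$ on side $z$, put

$$h_j=\frac{a}{\rho_z}(zr-\underline v_z),\qquad\omega_j=\frac{a^2}{\rho_z^2}.$$

For all other $j$, put $h_j=\omega_j=0$. Then $\langle h\rangle=a(zr-\underline v_z)\le X-\theta z_ir$ and $\langle\omega\rangle=a^2/\rho_z\le\Gamma$.

*Case II: both shares are at least $q$.* The DM buys a uniformly random side $\xi$. Write $\bar v=\underline v_1+\underline v_{-1}\le2$. Then $X=Y-\alpha\bar v/2$, where

$$Y=\xi\big(r-\alpha(\underline v_1-\underline v_{-1})/2\big).$$

Given $r$, the variable $Y$ is symmetric and $Y^2\le(1+\bar v/2)^2\le1+2\bar v$. Let $a_z=\alpha/2+\epsilon+\theta\,\mathbf 1[z\ne z_i]$, so that $a_z\le q\le\rho_z$. For $j$ on side $z$, put

$$h_j=\frac{a_z}{\rho_z}(zr-\underline v_z)+Y,\qquad\omega_j=\frac{a_z^2}{\rho_z^2}+1+2\bar v .$$

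Then

$$\langle h\rangle=Y-\theta z_ir-\sum_za_z\underline v_z\le X-\theta z_ir-\epsilon\bar v,$$

$$\langle\omega\rangle\le\frac{q^2}{\rho_1\rho_{-1}}+1+2\bar v\le\frac1{1-q}+2\bar v\le\Gamma+2\bar v .$$

In both cases $|h_j|\le6$ and $\omega_j\le9$. Since $1/S'\le\epsilon$, both cases also give

$$\langle h\rangle+\frac{\langle\omega\rangle}{2S'}\le X-\theta z_ir+\frac{\Gamma}{2S'}. \tag{6}$$

**The scores.** Let

$$y_j=\frac{h_j}{S'}+\frac{\omega_j}{2S'^2},\qquad y_*=\ln(1+\beta z_ir).$$

Set $x_j=y_j$ for $j\ne i$, and $x_i=(\pi'_iy_i+\pi_*y_*)/\pi_i$.

To check (A), suppose $E[z_jr]\ge v_j$, so that $z_jr-\underline v_{z_j}$ has nonnegative mean. Apply Hoeffding's lemma, first to $\xi$ given $r$ (in Case II) and then to $r$. This yields $Ee^{-y_j}\le1$. If $j=i$, then $v_i\ge\beta$, so also

$$Ee^{-y_*}=\frac{1-\beta E[z_ir]}{1-\beta^2}\le1 .$$

Convexity of the exponential now gives $Ee^{-x_i}\le1$.

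To check (B), note that $|y_j|\le7/S'\le1$. By (6) and the choice of $\tau$,

$$\sum_j\pi'_jG(y_j)\le\langle h\rangle+\frac{\langle\omega\rangle}{2S'}+\frac{49}{\tau S'}\le X-\theta z_ir+\frac{\Gamma/2+\epsilon}{(1-\epsilon)S}.$$

By the choice of $B$,

$$\pi_*G(y_*)=\theta z_ir-\frac{BK_\tau}{S}\le\theta z_ir-\frac{\Gamma/2+2\epsilon}{(1-\epsilon)S}.$$

Adding these and using the convexity of $G$ gives $\sum_j\pi_jG(x_j)\le X-\epsilon/S$. This is (B).

**Conclusion.** None of $c,c_0,\tau,\bar s$ depends on $n$ or $\delta$. So (3) gives $\Phi_0\le(c+o(1))\sqrt n\ln(1/\delta)$. Finally,

$$c^2=\frac{\Gamma+4\epsilon}{(1-\epsilon)^3K(\beta)},$$

which tends to $c_*^2$ as $\epsilon\to0$ and $\beta\uparrow\gamma/(1-\alpha)$. $\square$

### 5.3 Proof of Theorem 3.5

We treat an unrestricted DM. By regularity there are full-support beliefs $P^0$ and $P^1$ with $V(P^0)\le0<V(P^1)$. If the market has friction, choose $P^0$ with $V(P^0)<0$.

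Let $P^x=(1-x)P^0+xP^1$ and $\varphi(x)=V(P^x)$ for $x\in[0,1]$. The function $\varphi$ is convex and piecewise linear. Let $x_*<1$ be the largest point at which $\varphi\le0$. Then $\varphi(x_*)=0$, and the right slope $a$ of $\varphi$ at $x_*$ is positive. Put

$$h=\frac{2\gamma}{(1-\alpha)a},\qquad Q=P^{x_*+h}.$$

Take $\gamma_0$ small enough that $h\le\min\{1/2,\,1-x_*\}$. With friction we have $x_*>0$, and we also require $h\le x_*$. By convexity, $(1-\alpha)V(Q)\ge2\gamma$.

Every $P^x$ gives each state probability at least some $q_0>0$. Bounding divergence by the $\chi^2$ distance gives

$$D(\nu\|P^x)\le\|\nu-P^x\|_1^2/q_0\quad\text{for every }\nu .$$

In both scripts below, every advisor other than $k$ holds one common belief $P$ in phase $k$.

*Case I: friction.* Let $P=P^{x_*-h}$ and $\nu_{kz}=P$. By convexity, $\ell_{kz}\ge-\varphi(x_*-h)\ge h|\varphi(0)|$. The only nonzero divergence in (4) is $D(P\|Q)\le16h^2/q_0$. So (4) holds with $\mu_j=q_0|\varphi(0)|/(16h)$ for all $j$. Lemma 3.4 gives the linear bound.

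*Case II: a fair market.* Let $P=P^{x_*}$ and $\bar u_z=E_Pu(z,\cdot)\le0$. Let

$$b=\min_z\big(|\bar u_z|+\mathrm{Var}_P\,u(z,\cdot)\big).$$

We have $b>0$, because $P$ has full support and no bet is identically zero. In phase $k$, put $y=h/\sqrt k$ and

$$\nu_{kz}(r)=P(r)\big(1-y\,(u(z,r)-\bar u_z)\big).$$

This is a distribution, since $y\le1/2$. It satisfies

$$\ell_{kz}=|\bar u_z|+y\,\mathrm{Var}_P\,u(z,\cdot)\ge by,\qquad\|\nu_{kz}-P\|_1\le y,\qquad\|\nu_{kz}-Q\|_1\le3h .$$

Take $\mu_j=bq_0/(11h\sqrt j)$. Since $\sum_{j<k}j^{-1/2}\le2\sqrt k$, the sum in (4) is at most

$$\frac{b}{11h}\left(2\sqrt k\,y^2+\frac{9h^2}{\sqrt k}\right)=by .$$

So (4) holds. Since $\sum_j\mu_j\ge bq_0\sqrt n/(11h)$, Lemma 3.4 gives the square-root bound. $\square$

### 5.4 Proof of Theorem 3.6

Identify a distribution on $\{-1,1\}$ with its mean, and put $q=\alpha/2$. Since $c<c_*$, we can choose $\beta\in(\gamma/(1-\alpha),1)$ with

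$$c^2(1-q)K(\beta)<1. \tag{7}$$

Let $Q$ have mean $\beta$. For a large integer $k_0$, take $\mu_j=c\big(\sqrt{j+k_0}-\sqrt{j+k_0-1}\big)$.

Consider phase $k$, and put

$$W=c\sqrt{k+k_0-1},\qquad d=\frac1{(1-q)W}.$$

Then $\mu_k\le c^2/(2W)$. The waiting advisors have total weight at most $W-c$, and each has weight at most $c$. Choose a maximal set $I$ of waiting advisors with total weight at most $qW$. By maximality, the other waiting advisors have total weight at most $(1-q)W$.

Advisor $k$ reports $(\beta,1)$. The members of $I$ believe that the mean is $d$, and report $(d,1)$. Everyone else believes that the coin is fair, and reports $(0,-1)$. For large $k_0$ we have $d\le\beta$, so the bet $1$ carries a fee of at least $\alpha d=2qd$.

Let $\nu_{kz}$ have mean $e_z=qd-z(1-q)d$. Then

$$\ell_{k,1}\ge2qd-e_1=d,\qquad\ell_{k,-1}\ge e_{-1}=d .$$

Now let $k_0\to\infty$, so that $d\to0$ uniformly in $k$. For means $x,x'\to0$ we have $D(x\|x')=(1+o(1))(x-x')^2/2$ and $D(x\|\beta)\to K(\beta)$. For either $z$,

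$$q(e_z-d)^2+(1-q)e_z^2=(e_z-qd)^2+q(1-q)d^2=(1-q)d^2 .$$

The sum in (4) is therefore at most

$$(1+o(1))\left(\frac{W(1-q)d^2}{2}+\frac{c^2K(\beta)}{2W}\right)=(1+o(1))\,\frac{1+c^2(1-q)K(\beta)}{2}\;d ,$$

uniformly in $k$. By (7), this is at most $d$ once $k_0$ is large enough. Lemma 3.4 gives

$$m_n(\gamma,\delta)\ge c\big(\sqrt{n+k_0}-\sqrt{k_0}\big)\ln(1/\delta),$$

which implies the theorem. $\square$

## References

[1] N. Al-Najjar and J. Weinstein (2008). Comparative Testing of Experts. *Econometrica*, 76(3), 541–559.

[2] N. Cesa-Bianchi and G. Lugosi (2006). *Prediction, Learning, and Games*. Cambridge University Press.

[3] S. Chassang (2013). Calibrated Incentive Contracts. *Econometrica*, 81(5), 1935–1971.

[4] K. Chaudhuri, Y. Freund and D. Hsu (2009). A Parameter-Free Hedging Algorithm. *Advances in Neural Information Processing Systems*, 22.

[5] E. Even-Dar, M. Kearns, Y. Mansour and J. Wortman (2008). Regret to the Best vs. Regret to the Average. *Machine Learning*, 72, 21–37.

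[6] Y. Feinberg and C. Stewart (2008). Testing Multiple Forecasters. *Econometrica*, 76(3), 561–582.

[7] R. Gradwohl and Y. Salant (2011). How to Buy Advice. Working paper, Northwestern University, version of September 20.

[8] D. Helmbold, N. Littlestone and P. Long (2000). Apple Tasting. *Information and Computation*, 161(2), 85–139.

[9] M. Kapralov and R. Panigrahy (2011). Prediction Strategies without Loss. *Advances in Neural Information Processing Systems*, 24. arXiv:1008.3672.

[10] E. Kaufmann, O. Cappé and A. Garivier (2016). On the Complexity of Best-Arm Identification in Multi-Armed Bandit Models. *Journal of Machine Learning Research*, 17(1), 1–42.

[11] W. Olszewski and M. Pęski (2011). The Principal-Agent Approach to Testing Experts. *American Economic Journal: Microeconomics*, 3(2), 89–113.

[12] V. Raman, U. Subedi, A. Raman and A. Tewari (2023). Apple Tasting: Combinatorial Dimensions and Minimax Rates. arXiv:2310.19064.

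[13] C. Riou, J. Honda and M. Sugiyama (2022). The Survival Bandit Problem. arXiv:2206.03019.

[14] G. Shafer and V. Vovk (2019). *Game-Theoretic Foundations for Probability and Finance*. Wiley.

[15] J. Ville (1939). *Étude critique de la notion de collectif*. Gauthier-Villars.

[16] A. Wald (1945). Sequential Tests of Statistical Hypotheses. *Annals of Mathematical Statistics*, 16(2), 117–186.
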